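# TRANSVERSALITY IN PLACE OF STRICT COMPLEMENTARITY IN THE NLP REGULARIZATION OF TWO-STAGE STOCHASTIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu, and Lin [*SIAM J. Optim.*, 21 (2011), pp. 669–705] studied the Scholtes regularization of two-stage stochastic programs with complementarity constraints. They proved consistency of the Clarke subgradients of the second stage value function, and of weak first stage stationary points, under MPEC-LICQ in the second stage variable. In their model this hypothesis forces strict complementarity. We treat inf-compact problems that are square, meaning that the equations and complementarity pairs together are as many as the second stage variables. For these we replace MPEC-LICQ by the no nonzero abnormal multiplier constraint qualification and a transversality condition in the first stage variable. For sufficiently smooth data and any given distribution, transversality holds after almost every perturbation from a finite-dimensional family. Under our hypotheses and with locally Lipschitz derivatives, the subgradients for regularization parameter $t$ lie within $O(\sqrt t+t/r^2)$ of the Goldstein $r$-subdifferential of the true value function, and both terms are optimal. For compactly supported distributions we also obtain joint stability in $t$ and the probability measure, with an exponential rate for sample averages. Examples show that transversality cannot be dropped, that the generic result fails with one additional variable, and that limiting subdifferentials need not be consistent even under MPEC-LICQ.

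**Key words.** stochastic program with complementarity constraints, Scholtes regularization, subdifferential consistency, strong regularity, genericity, sample average approximation

**AMS subject classifications.** 90C15, 90C31, 90C33, 49J52

## 1. Introduction.

We study the two-stage stochastic program

$$\min_{x\in X}\ \mathbb E[v(x,\xi)],\tag{1.1}$$

where $v(x,\xi)$ is the optimal value of the mathematical program with complementarity constraints

$$\begin{aligned}\mathrm{MPCC}(x,\xi):\quad\min_{y\in\mathbb R^m}\ &f(x,y,\xi)\\ \text{s.t. }\ &g(x,y,\xi)\le0,\quad h(x,y,\xi)=0,\\ &0\le G(x,y,\xi)\perp H(x,y,\xi)\ge0.\end{aligned}\tag{1.2}$$

The set $X\subset\mathbb R^n$ is nonempty, compact, and convex, and $\xi$ has distribution $P$ with support $\Xi\subset\mathbb R^q$. All functions are continuously differentiable, $h$ has $l$ components, and $G$ and $H$ have $p$ components each. We call the problem *square* if $l+p=m$. This is the case when $y$ solves a nonlinear or mixed complementarity problem, such as the KKT system of a group of followers.

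The nonlinear programming (NLP) regularization of Scholtes [19] replaces the last line of (1.2) by

$$G_i\ge0,\qquad H_i\ge0,\qquad G_iH_i\le t,\qquad i=1,\dots,p.$$

We denote the resulting problem by $\mathrm{REG}(x,\xi,t)$ and its optimal value by $\hat v(x,\xi,t)$. Ralph and Wright [16] and Hoheisel, Kanzow, and Schwartz [8] developed the deterministic convergence theory. Shapiro and Xu [21] applied the scheme to two-stage problems, and Ralph, Xu, and Meng [17], as reported in [12], analyzed a strongly monotone case.

Liu, Xu, and Lin [12] considered general complementarity constraints with $p=m$. Their main result [12, Theorem 4.6] assumes inf-compactness and the linear independence constraint qualification for mathematical programs with equilibrium constraints (MPEC-LICQ) at all second stage optimal solutions. It asserts the *subdifferential consistency*

$$\lim_{x\to x^*,\,t\downarrow0}\mathbb D\big(\partial_x\hat v(x,\xi,t),\partial_xv(x^*,\xi)\big)=0,\tag{1.3}$$

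where $\partial_x$ is the Clarke subdifferential and $\mathbb D$ is the deviation of one set from another. For nonatomic $P$ and integrably bounded subgradients, they deduced convergence of weak first stage stationary points. They left open whether (1.3) holds for limiting subdifferentials, and whether sampled stationary points converge at an exponential rate.

The constraint qualification in that theorem is restrictive. It involves only gradients in $y$, and at least $m$ constraints are active. It therefore excludes every index with $G_i=H_i=0$, and so does the Mangasarian–Fromovitz version MPEC-MFCQ (Proposition 2.3). Both fail for $0\le y\perp y-x-\xi\ge0$ at $x=-\xi$, and a small shift of the data merely moves this point.

Several related results are available. Xu and Ye [22] derived optimality conditions for two-stage problems with multiple equilibria. Liu, Römisch, and Xu [11] and, recently, Le [10] studied stochastic generalized equations under perturbation of the measure. Meng and Xu [13] proved exponential convergence of stationary points for a different, one-stage model. Closest to (1.3) are results on barrier smoothing in bilevel programming. Jiang, Li, Hong, and Zhang [9] proved convergence of smoothed gradients at strictly complementary points. Xu, Dai, Liu, and Wang [23] allowed degeneracy, but located the limits only in an outer estimate of the Clarke Jacobian. This distinction matters: in Example 6.4 the complementarity problem is linear and strongly monotone, yet (1.3) is false.

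Our contributions are as follows. Inf-compactness is assumed throughout.

(a) For square problems we prove (1.3) under the no nonzero abnormal multiplier constraint qualification (NNAMCQ) and a transversality condition (Theorem 3.5). Degenerate and multiple optimal solutions are allowed. Both conditions follow from the hypotheses of [12, Theorem 4.6]. We also give an error bound, which is optimal for data with locally Lipschitz derivatives. Under MPEC-LICQ the bound improves and extends to nonsquare problems.

(b) For square problems with $C^n$ data, transversality is generic (Theorem 4.1). Given $P$, after almost every perturbation and for $P$-almost every $\xi$, NNAMCQ alone gives (1.3) at all $x^*$ simultaneously. With one additional second stage variable this is false (Example 6.5).

(c) Under the conditions in (a) and integrable boundedness, weak stationary points converge whether or not $P$ has atoms. For compact $\Xi$, the parameter $t$ and the measure may vary together, and sample averages give an exponential rate (Theorem 5.1). The question about limiting subdifferentials has a negative answer (Example 6.3).

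## 2. Preliminaries.

We write $d(a,B)$ for the distance from a point to a set and $\mathbb D(A,B)=\sup_{a\in A}d(a,B)$, with $\mathbb D(\emptyset,B)=0$. Jacobians, denoted by $D$, have gradients as rows. Expectations of set-valued mappings are Aumann integrals, and $\mathcal N_X$ is the normal cone to $X$. The Goldstein subdifferential [7] is

$$\partial^r_xv(x,\xi)=\operatorname{conv}\bigcup_{\|x'-x\|\le r}\partial_xv(x',\xi).$$

The letter $C$ denotes positive constants that are uniform over the neighborhoods under discussion.

We fix a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(s)\ge s$ that is a *modulus* for the derivatives of the data in $(x,y)$. This means that, on the compact set under discussion, these derivatives change by at most $C\omega(s)$ when $(x,y)$ moves by $s$ and $\xi$ is fixed. Such an $\omega$ always exists, and one can take $\omega(s)=s$ if the derivatives are locally Lipschitz. Concavity gives $\omega(as)\le(1+a)\omega(s)$ for $a\ge0$. Hence derivatives of products, compositions, and implicit functions formed from the data have the same modulus.

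### 2.1. Constraint qualifications.

Let $y$ be feasible for $\mathrm{MPCC}(x,\xi)$. Put

$$\mathcal I_G=\{i:G_i=0\},\qquad\mathcal I_H=\{i:H_i=0\},\qquad\mathcal I_0=\mathcal I_G\cap\mathcal I_H.$$

The point is *degenerate* if $\mathcal I_0\ne\emptyset$. The *active functions* are the components of $g,h,G,H$ that vanish at $(x,y,\xi)$.

**Definition 2.1.** *MPEC-LICQ* holds at $y$ if the $y$-gradients of the active functions are linearly independent. *Joint MPEC-LICQ* is the same condition for the $(x,y)$-gradients.

*MPEC-MFCQ* holds if the $y$-gradients of the active components of $h,G,H$ are independent, and some vector orthogonal to them has negative inner product with $\nabla_yg_j$ for every active $g_j$.

*NNAMCQ* holds if the system

$$D_yg^T\alpha+D_yh^T\beta-D_yG^T\gamma-D_yH^T\delta=0\tag{2.1}$$

has only the zero solution among multipliers with the following properties: $\alpha\ge0$; multipliers of inactive functions vanish; and for each $i\in\mathcal I_0$, either $\gamma_i\delta_i=0$ or $\gamma_i,\delta_i>0$.

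For a constant vector $\tau\in[0,1]^p$ let

$$E_\tau=\big(h,\ (\tau_iG_i+(1-\tau_i)H_i)_{i=1}^p\big).$$

We write $E_J$ when $\tau$ is the indicator vector of $J\subset\{1,\dots,p\}$. The set $J$ is a *branch* of $y$ if $E_J(x,y,\xi)=0$. In a square problem, multilinearity of the determinant gives

$$\det D_yE_\tau=\sum_J\pi_J\det D_yE_J,\qquad\pi_J=\prod_{i\in J}\tau_i\prod_{i\notin J}(1-\tau_i),\qquad\sum_J\pi_J=1.\tag{2.2}$$

Call $\tau$ *compatible* with $y$ if $\tau_i=1$ whenever $H_i>0$ and $\tau_i=0$ whenever $G_i>0$. In that case only branches of $y$ contribute to (2.2).

**Definition 2.2.** A feasible point $y$ is *regular* if the problem is square, $g(x,y,\xi)<0$, and the numbers $\det D_yE_J$, over all branches $J$ of $y$, are nonzero and have the same sign.

By (2.2), $D_yE_\tau$ is nonsingular at a regular point for every compatible $\tau$. The sign condition is the determinant form of Robinson's strong regularity [18]. Part (i) below is a version of an equivalence due to Dontchev and Rockafellar [4].

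**Proposition 2.3.** *Let $y$ be feasible for a square problem. Then*

(i) *NNAMCQ holds at $y$ if and only if $y$ is regular;*

(ii) *each of MPEC-LICQ and MPEC-MFCQ holds at $y$ if and only if $y$ is regular and nondegenerate.*

*If instead $l+p>m$, none of these three constraint qualifications can hold.*

*Proof.* Each of the three conditions makes the $l+p$ rows of $D_yE_J$ independent for every branch $J$. This proves the last assertion.

Part (i). Assume NNAMCQ. The rows of $D_yE_J$ span $\mathbb R^m$, so an active $g_j$ would give a solution of (2.1) with $\alpha_j=1$. Hence $g<0$.

Suppose that the determinants do not all have the same sign. Then two branches differing in a single index $i$ have opposite signs, and $D_yE_\tau$ is singular for some $\tau$ strictly between their indicator vectors. A nonzero left null vector $(\beta,\mu)$ has $\mu_i\ne0$, since otherwise it would annihilate the two branch matrices. Scale it so that $\mu_i=-1$. The multipliers

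$$\gamma_k=-\tau_k\mu_k,\qquad\delta_k=-(1-\tau_k)\mu_k$$

then contradict NNAMCQ.

Conversely, multipliers admitted in Definition 2.1 satisfy $\gamma_k\delta_k\ge0$, so they have the displayed form with $\tau$ compatible. At a regular point they must vanish.

Part (ii). Either condition requires $m+|\mathcal I_0|$ independent vectors in $\mathbb R^m$. Thus $\mathcal I_0=\emptyset$ and these vectors form a basis, which excludes active components of $g$. The converse is immediate. ∎

### 2.2. Branch functions and value functions.

Let $y^*$ be regular at $(x^*,\xi^*)$. For each branch $J$, the equation $E_J=0$ defines a $C^1$ function $y_J(x,\xi)$ near $(x^*,\xi^*)$, with $y_J(x^*,\xi^*)=y^*$. Set

$$\varphi_J(x,\xi)=f(x,y_J(x,\xi),\xi),\qquad\sigma_{J,i}(x,\xi)=(G_i+H_i)(x,y_J(x,\xi),\xi).$$

Near $(x^*,\xi^*)$, the point $y_J$ is feasible exactly when $\sigma_{J,i}\ge0$ for all $i\in\mathcal I_0$.

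**Lemma 2.4.** *There is a neighborhood of $y^*$ in which $\mathrm{MPCC}(x,\xi)$ has exactly one feasible point $y(x,\xi)$ for all $(x,\xi)$ near $(x^*,\xi^*)$. This point depends Lipschitz continuously on $(x,\xi)$ and always equals one of the $y_J(x,\xi)$.*

*Proof.* Consider the map $(x,\xi,y)\mapsto(x,\xi,h,\min(G,H))$. Each element of its generalized Jacobian at the reference point is block triangular, with diagonal blocks $I$ and $D_yE_\tau$ for a compatible $\tau$. All these matrices are nonsingular, so the map has a Lipschitz local inverse [3, Theorem 7.1.1]. Finally, every branch of a nearby feasible point is a branch of $y^*$. ∎

Let $\hat{\mathcal F}(x,\xi,t)$ be the feasible set of $\mathrm{REG}(x,\xi,t)$. The Lagrangian of that problem is

$$\hat{\mathcal L}=f+\alpha^Tg+\beta^Th-\gamma^TG-\delta^TH+\sum_i\lambda_i(G_iH_i-t).$$

Let $\hat\Phi(x,\xi,t)$ be the convex hull of the vectors $\nabla_x\hat{\mathcal L}$ over all KKT pairs whose primal part is an optimal solution. We use a theorem of Gauvin and Dubeau [6, Theorems 5.1 and 5.3]. If the feasible set is nonempty at $x$ and uniformly bounded near $x$, and the ordinary MFCQ holds at every optimal solution, then $\hat v(\cdot,\xi,t)$ is Lipschitz near $x$ and

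$$\partial_x\hat v(x,\xi,t)\subset\hat\Phi(x,\xi,t).\tag{2.3}$$

## 3. Stability analysis of subdifferentials.

This section deals with the second stage. We state the hypotheses, analyze $\nabla_x\hat{\mathcal L}$ near a single feasible point, and then prove the main theorem.

### 3.1. Hypotheses.

**Assumption 3.1** (at $(x^*,\xi^*)$).

(a) There are $\bar f\in\mathbb R$, $t^*>0$, and a compact set $Y$ such that

$$\emptyset\ne\{y\in\hat{\mathcal F}(x,\xi,t):f(x,y,\xi)\le\bar f\}\subset Y$$

for all $t\in[0,t^*]$ and all $(x,\xi)\in\mathbb R^n\times\Xi$ near $(x^*,\xi^*)$.

(b) Every optimal solution of $\mathrm{MPCC}(x^*,\xi^*)$ is regular or satisfies MPEC-LICQ.

Part (a) is a local version of the inf-compactness condition [12, Assumption 3.1]. For square problems, part (b) says that all optimal solutions are regular, that is, satisfy NNAMCQ. For other problems it requires MPEC-LICQ.

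**Definition 3.2.** Under Assumption 3.1, $\mathrm{MPCC}(x^*,\xi^*)$ is *transversal* if, for every degenerate regular optimal solution $y^*$ and every branch $J$ of $y^*$, there is $d\in\mathbb R^n$ such that, at $(x^*,\xi^*)$,

$$\nabla_x\sigma_{J,i}^Td>0\quad(i\in\mathcal I_0),\qquad\nabla_x\varphi_J^Td<(\nabla_x\varphi'_{J'})^Td.\tag{3.1}$$

Here $\varphi'_{J'}$ ranges over the branch functions of all the other optimal solutions.

Three comments may clarify the definition.

1. It asks that each branch can be made strictly complementary and uniquely optimal by a small change of $x$.
2. It is vacuous if MPEC-LICQ holds at all optimal solutions. By Proposition 2.3, this covers the hypotheses of both parts of [12, Theorem 4.6].
3. Joint MPEC-LICQ at $y^*$ makes the first group of inequalities solvable. Indeed, choose $(d,e)$ so that $DE_J(d,e)=0$ and every remaining active function has derivative $1$ along $(d,e)$. Then $e=D_xy_Jd$ and $\nabla_x\sigma_{J,i}^Td=1$. Thus joint MPEC-LICQ implies transversality when the optimal solution is unique.

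### 3.2. Local estimates.

The first lemma writes a regularized subgradient, up to a small error, as an average of branch gradients. Branch gradients are the usual outer estimate in implicit programming [14], and a determinant expansion of this kind was used for barrier smoothing of quadratic programs by Pfrommer et al. [15]. For our purpose the essential point is the bound on the weights.

**Lemma 3.3.** *Let $y^*$ be regular at $(x^*,\xi^*)$. For $(x,y,\xi)$ near $(x^*,y^*,\xi^*)$, small $t>0$, and $y\in\hat{\mathcal F}(x,\xi,t)$, the following hold.*

(i) *$\mathrm{REG}(x,\xi,t)$ satisfies MFCQ at $y$.*

(ii) *Let $\zeta=\nabla_x\hat{\mathcal L}$ for a KKT pair at $y$, and put $s_J=\|y-y_J(x,\xi)\|$. There are weights $w_J\ge0$, indexed by the branches of $y^*$ and summing to one, such that*

$$\sum_Jw_Js_J^2\le Ct,\qquad\sum_Jw_J\omega(s_J)\le C\omega(\sqrt t),\tag{3.2}$$

$$\Big\|\zeta-\sum_Jw_J\nabla_x\varphi_J(x,\xi)\Big\|\le C\omega(\sqrt t).\tag{3.3}$$

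*Proof.* The constraints $g\le0$ are inactive. Let $\gamma,\delta,\lambda\ge0$ be any multipliers satisfying complementary slackness at $y$. Set

$$\mu_i=\lambda_i(G_i+H_i)-\gamma_i-\delta_i.$$

Put $\tau_i=H_i/(G_i+H_i)$ if $G_i+H_i>0$. Otherwise put $\tau_i=\gamma_i/(\gamma_i+\delta_i)$, with $0/0=0$. Since $t>0$, the inequality $\lambda_i>0$ forces $G_i,H_i>0$ and $\gamma_i=\delta_i=0$. In every case, therefore,

$$-\gamma_i\nabla G_i-\delta_i\nabla H_i+\lambda_i\nabla(G_iH_i)=\mu_i\big(\tau_i\nabla G_i+(1-\tau_i)\nabla H_i\big),\tag{3.4}$$

with gradients taken in $(x,y)$. Moreover, $\mu_i=0$ implies $\gamma_i=\delta_i=\lambda_i=0$.

The choice of $\tau$ gives $\tau_iG_i^2\le t$ and $(1-\tau_i)H_i^2\le t$. Consequently

$$\pi_J\|E_J(x,y,\xi)\|^2\le pt\qquad\text{for every }J\subset\{1,\dots,p\}.\tag{3.5}$$

If $J$ is not a branch of $y^*$, then $\|E_J\|$ is locally bounded away from zero, so $\pi_J\le Ct$. By (2.2),

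$$\det D_yE_\tau=\Delta+O(t),\qquad\Delta:=\sum_{J\text{ branch}}\pi_J\det D_yE_J.$$

Regularity gives $|\Delta|\ge1/C$.

Part (i). The matrix $D_yE_\tau$ is nonsingular. By (3.4), multipliers whose combination of constraint $y$-gradients vanishes must all be zero. This is the dual form of MFCQ.

Part (ii). Eliminating $(\beta,\mu)$ from the KKT equation gives $\zeta=q_\tau$, where

$$q_\tau=\nabla_xf-(D_xE_\tau)^T(D_yE_\tau)^{-T}\nabla_yf.$$

Define $q_J$ in the same way for each branch. For $d\in\mathbb R^n$, the Schur complement formula reads

$$(\det D_yE_\tau)\,q_\tau^Td=\det\begin{pmatrix}D_yE_\tau&D_xE_\tau d\\ \nabla_yf^T&\nabla_xf^Td\end{pmatrix}.$$

Expand the right side by rows as in (2.2). The subsets that are not branches contribute $O(t)\|d\|$. Hence

$$\zeta=\sum_{J\text{ branch}}w_Jq_J(x,y,\xi)+O(t),\qquad w_J=\frac{\pi_J\det D_yE_J}{\Delta}.$$

These weights sum to one, and $0\le w_J\le C\pi_J$.

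Nonsingularity of $D_yE_J$ gives $s_J\le C\|E_J(x,y,\xi)\|$, so (3.5) proves the first inequality in (3.2). The second follows from the Jensen and Cauchy–Schwarz inequalities. Finally, $q_J(x,y_J(x,\xi),\xi)=\nabla_x\varphi_J(x,\xi)$. Thus $q_J(x,y,\xi)$ is within $C\omega(s_J)$ of this gradient, and (3.3) follows. ∎

Under MPEC-LICQ we use coordinates in which the feasible set does not depend on $x$.

**Lemma 3.4.** *Let MPEC-LICQ hold at a feasible point $y^*$ of $\mathrm{MPCC}(x^*,\xi^*)$. There are locally defined $C^1$ functions $\Gamma$ and $\tilde f$ such that*

$$\Gamma(x^*,y^*,\xi^*)=0,\qquad\tilde f(x,\Gamma(x,y,\xi),\xi)=f(x,y,\xi),$$

*and the gradient of $\tilde f(x,\eta,\xi)$ in $(x,\eta)$ has modulus $\omega$. For $(x,y,\xi)$ near $(x^*,y^*,\xi^*)$, small $t\ge0$, $y\in\hat{\mathcal F}(x,\xi,t)$, and $\eta=\Gamma(x,y,\xi)$, the following hold.*

(i) *For all $x'$ in a fixed neighborhood of $x^*$,*

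$$v(x',\xi)\le\tilde f(x',0,\xi),\qquad v(x',\xi)\le\tilde f(x',\eta,\xi)+C\sqrt t\,\omega(\sqrt t).$$

(ii) *If $t>0$, then MFCQ holds at $y$, and $\nabla_x\hat{\mathcal L}=\nabla_x\tilde f(x,\eta,\xi)$ for every KKT pair at $y$.*

*Proof.* With index sets taken at $y^*$, let the components of $\Gamma$ be the active $g_j$, the components of $h$, the functions $G_i,H_i$ for $i\in\mathcal I_0$, and the products $G_iH_i$ for $i\notin\mathcal I_0$. Their $y$-gradients are independent at the reference point. Add linear functions of $y-y^*$ to make $D_y\Gamma$ square and nonsingular. Let $\tilde y(x,\eta,\xi)$ be the local inverse, and put $\tilde f=f(x,\tilde y,\xi)$.

In these coordinates $\hat{\mathcal F}(x,\xi,t)$ is locally a set $K_t$ independent of $(x,\xi)$. It is a product of copies of $(-\infty,0]$, $\{0\}$, $\mathbb R$, $[0,t]$, and $\{(a_1,a_2)\ge0:a_1a_2\le t\}$.

Part (i). The first inequality holds because $0\in K_0$. The second is clear for $t=0$. For $0<t\le1$ we round $\eta$ to a random point $\eta'\in K_0$. Set each coordinate belonging to a factor $[0,t]$ to zero. Replace each nonzero pair $(a_1,a_2)$ by $(a_1+a_2,0)$ with probability $a_1/(a_1+a_2)$, and by $(0,a_1+a_2)$ otherwise. This preserves the mean of the pair, and its mean square displacement is $2a_1a_2$. Writing $\mathsf E$ for expectation over the rounding, we have

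$$\|\eta'\|\le2\|\eta\|,\qquad\|\mathsf E\eta'-\eta\|\le pt,\qquad\mathsf E\|\eta'-\eta\|^2\le2pt.$$

Let $s=\|\eta'-\eta\|$. A first-order expansion gives

$$v(x',\xi)\le\mathsf E\tilde f(x',\eta',\xi)\le\tilde f(x',\eta,\xi)+Ct+C\,\mathsf E[s\,\omega(s)].$$

The bound $s\,\omega(s)\le(s+s^2/\sqrt t)\,\omega(\sqrt t)$ completes the estimate.

Part (ii). For $t>0$, an active product constraint excludes activity of both its factors. The active gradients are therefore independent, by the nonsingularity of $D_y\Gamma$. Every constraint active at $y$ remains active along $x'\mapsto\tilde y(x',\eta,\xi)$. Along this map $\hat{\mathcal L}$ equals $\tilde f(x',\eta,\xi)$. Differentiate at $x'=x$ and use $\nabla_y\hat{\mathcal L}=0$. ∎

### 3.3. Consistency and its rate.

**Theorem 3.5.** *Let Assumption 3.1 hold at $(x^*,\xi^*)$. There are a neighborhood $U$ of $(x^*,\xi^*)$ in $\mathbb R^n\times\Xi$ and constants $r_0,C>0$ with the following properties. For $(x,\xi)\in U$ and $0<t\le r_0^2$, the functions $v(\cdot,\xi)$ and $\hat v(\cdot,\xi,t)$ are Lipschitz near $x$, inclusion (2.3) holds, and $\partial_xv$ and $\hat\Phi$ are bounded by $C$. Moreover:*

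(i) *If the problem is square and $\Phi^*$ is the convex hull of the gradients $\nabla_x\varphi_J(x^*,\xi^*)$ over all branches of all optimal solutions, then*

$$\lim_{(x,\xi)\to(x^*,\xi^*),\,t\downarrow0}\mathbb D\big(\hat\Phi(x,\xi,t),\Phi^*\big)=0.$$

(ii) *If $\mathrm{MPCC}(x^*,\xi^*)$ is transversal, then*

$$\lim_{(x,\xi)\to(x^*,\xi^*),\,t\downarrow0}\mathbb D\big(\hat\Phi(x,\xi,t),\partial_xv(x^*,\xi^*)\big)=0.\tag{3.6}$$

*In particular, (1.3) holds for $\xi=\xi^*$.*

(iii) *If $\mathrm{MPCC}(x^*,\xi^*)$ is transversal, then for $(x,\xi)\in U$ and $0<\sqrt t\le r\le r_0$,*

$$\mathbb D\big(\hat\Phi(x,\xi,t),\partial_x^rv(x,\xi)\big)\le C\Big(\omega(\sqrt t)+\frac t{r^2}\Big).\tag{3.7}$$

*The term $t/r^2$ can be omitted if MPEC-LICQ holds at all optimal solutions of $\mathrm{MPCC}(x^*,\xi^*)$.*

*Proof.* Let $Y^*$ be the compact set of optimal solutions at $(x^*,\xi^*)$. By Lemma 2.4 or Lemma 3.4(i), $v$ is upper semicontinuous at $(x^*,\xi^*)$. Optimal solutions of $\mathrm{REG}(x,\xi,t)$ lie in $Y$, and $\hat v\le v$. Their cluster points as $(x,\xi,t)\to(x^*,\xi^*,0)$, with $t\ge0$, therefore belong to $Y^*$.

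Cover $Y^*$ by finitely many neighborhoods, using Lemma 3.4 at points satisfying MPEC-LICQ and Lemma 3.3 at the others. For small $U$ and $r_0$, these neighborhoods contain all optimal solutions under consideration. The lemmas then give MFCQ at these solutions for $t>0$, and a uniform bound on $\hat\Phi$. Adding a constraint $\|y\|^2\le R$ that is inactive on $Y$ changes neither $\hat v$ nor $\hat\Phi$. Thus the theorem of Gauvin and Dubeau applies.

If MPEC-LICQ holds throughout $Y^*$, Lemma 3.4(i) with $t=0$ and $y$ optimal gives $v(x',\xi)\le v(x,\xi)+C\|x'-x\|$. If the problem is square, Lemma 2.4 shows that $Y^*=\{y^1,\dots,y^k\}$ is finite and that, locally,

$$v=\min_{1\le j\le k}v^j,\qquad v^j(x,\xi)=f(x,y^j(x,\xi),\xi).\tag{3.8}$$

In both cases $v$ is uniformly Lipschitz in $x$ near $(x^*,\xi^*)$. Shrink $U$ and $r_0$ so that all balls of radius $r_0$ used below stay in this region.

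Part (i). This follows from (3.3) and the continuity of the branch gradients.

Parts (ii) and (iii). The target sets are convex. It suffices to consider $\zeta=\nabla_x\hat{\mathcal L}$ for one KKT pair at an optimal solution $y$ of $\mathrm{REG}(x,\xi,t)$. For (ii) we may pass to a sequence along which $y$ converges to a point of $Y^*$, and use the lemma at that point. There are two cases.

*Case 1: $y$ is near a point $y^*\in Y^*$ satisfying MPEC-LICQ.* Here $\zeta=\nabla_x\tilde f(x,\eta,\xi)$, which tends to $\nabla_x\tilde f(x^*,0,\xi^*)$ as $(x,y,\xi)\to(x^*,y^*,\xi^*)$. The function $\tilde f(\cdot,0,\xi^*)-v(\cdot,\xi^*)$ has a local minimum at $x^*$. Hence the limit lies in $\partial_xv(x^*,\xi^*)$, as required for (ii).

For (iii), put $\psi=\tilde f(\cdot,\eta,\xi)-v(\cdot,\xi)$. By Lemma 3.4, $\psi\ge-\varepsilon$ with $\varepsilon=C\sqrt t\,\omega(\sqrt t)$, whereas $\psi(x)=\hat v(x,\xi,t)-v(x,\xi)\le0$. As in Ekeland's principle [5], minimize

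$$\psi(x')+\frac{2\varepsilon}{\sqrt t}\|x'-x\|\qquad\text{over }\|x'-x\|\le\sqrt t.$$

This function is positive on the boundary, so a minimizer $x'$ is interior. Its optimality condition gives

$$d\big(\nabla_x\tilde f(x',\eta,\xi),\partial_xv(x',\xi)\big)\le2\varepsilon/\sqrt t.$$

It follows that $d(\zeta,\partial_x^rv(x,\xi))\le C\omega(\sqrt t)$ for $r\ge\sqrt t$. This also proves the last sentence of the theorem.

*Case 2: $y$ is near a degenerate regular point, say $y^1$.* Fix a branch $J$ of $y^1$, and let $s_J=\|y-y_J(x,\xi)\|$. We claim that, for $t=0$ as well as for small $t>0$, there is $x'$ with

$$\|x'-x\|\le Cs_J,\qquad\nabla_x\varphi_J(x',\xi)\in\partial_xv(x',\xi).\tag{3.9}$$

Take a unit vector $d$ satisfying (3.1). On a fixed neighborhood of $(x^*,\xi^*)$, the functions $\sigma_{J,i}$, $i\in\mathcal I_0$, and $v^j-\varphi_J$, $j\ge2$, increase along $d$ at a rate at least $c_1>0$. For the latter functions, note that on a line $v^j$ is Lipschitz and, almost everywhere, has the derivative of one of its finitely many branch functions.

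We have $G_i+H_i\ge0$ at $y$, and $f(x,y,\xi)\le v^j(x,\xi)$ by optimality. Thus, for some constant $C_1$,

$$\sigma_{J,i}(x,\xi)\ge-C_1s_J,\qquad(v^j-\varphi_J)(x,\xi)\ge-C_1s_J.$$

The number $s_J$ is as small as we wish when $U$ and $r_0$ are small. For $\rho$ slightly larger than $C_1s_J/c_1$, all these functions are therefore positive near $x+\rho d$. There $y_J$ is feasible, so $v^1=\varphi_J$ by Lemma 2.4, and $v=\varphi_J$ by (3.8). Let $\rho\downarrow C_1s_J/c_1$. Since $\partial_xv(\cdot,\xi)$ has a closed graph, (3.9) follows.

Applied at $(x,y,\xi,t)=(x^*,y^1,\xi^*,0)$, the claim gives $\nabla_x\varphi_J(x^*,\xi^*)\in\partial_xv(x^*,\xi^*)$ for every $J$. Together with (3.3), this proves (ii).

For (iii), suppose first that the bound $Cs_J$ in (3.9) is at most $r$. Then $\nabla_x\varphi_J(x,\xi)$ is within $C\omega(s_J)$ of $\partial_x^rv(x,\xi)$. Otherwise $s_J/r$ is bounded below by a positive constant, while the distance is bounded above. In both situations

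$$d\big(\nabla_x\varphi_J(x,\xi),\partial_x^rv(x,\xi)\big)\le C\big(\omega(s_J)+s_J^2/r^2\big).$$

Average with the weights $w_J$, and apply (3.2) and (3.3). ∎

For locally Lipschitz derivatives, the choice $r=t^{1/3}$ in (3.7) gives an error $O(t^{1/3})$. Under MPEC-LICQ, the choice $r=\sqrt t$ gives an error $O(\sqrt t)$. No second-order sufficient condition is used.

*Remark 3.6.* Suppose that $\mathrm{MPCC}(x^*,\xi^*)$ has a single feasible point $y^*$, that $y^*$ is regular, and that the sets $\hat{\mathcal F}(x,\xi,t)$ are uniformly bounded near $(x^*,\xi^*,0)$. Then Theorem 3.5 remains true with $\hat\Phi$ formed from *all* KKT pairs. Indeed, all feasible points approach $y^*$, and Lemma 3.3 does not use optimality. Case 2 has no competing solutions. If $y^*$ is nondegenerate, then locally $v=\varphi_J$ for its only branch, and (3.3) suffices.

## 4. Genericity of transversality.

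For $\theta=(b,c,c_0)\in\mathbb R^p\times\mathbb R^m\times\mathbb R$, replace $H$ and $f$ by

$$H+b,\qquad f_\theta=f+c^Ty+c_0\|y\|^2.\tag{4.1}$$

The same $\theta$ is used for all $x$ and $\xi$, so no randomness is added to the model.

We use Sard's theorem: the critical values of a $C^k$ map from an $N_1$-dimensional $C^k$ manifold to $\mathbb R^{N_2}$ form a null set if $k\ge\max(1,N_1-N_2+1)$. Step 1 below follows the genericity argument of Scholtes and Stöhr [20]. Step 2 is related to the Sard theorem for finite selections of Barbet, Dambrine, and Daniilidis [1].

**Theorem 4.1.** *Let the problem be square, let $f,h,G,H$ be $C^n$ in $(x,y)$ for each $\xi$, and let $P$ be given.*

(i) *For Lebesgue-almost every $\theta$, the following holds for $P$-almost every $\xi$: the perturbed problem $\mathrm{MPCC}(x,\xi)$ is transversal at every $x$ at which it satisfies Assumption 3.1.*

(ii) *If only $H$ is perturbed, the same holds for almost every $b$, provided that we restrict attention to those $x$ at which the optimal solution is unique.*

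*Proof.* Fix $\xi$ in Steps 1–3.

*Step 1. For almost every $b$, joint MPEC-LICQ holds at all regular feasible points, for all $x$.*

Only degenerate points need attention. Fix $I,K$ with $I\cup K=\{1,\dots,p\}$ and $I\cap K\ne\emptyset$. Let $M$ be the set of $(x,y)$ where $h=0$, $G_I=0$, and these functions have independent gradients. It is a $C^n$ manifold of dimension $n+p-|I|$, or empty. Moreover,

$$n+p-|I|-|K|=n-|I\cap K|\le n-1.$$

By Sard's theorem, $-b_K$ is a regular value of $H_K|_M$ for almost every $b$. A regular feasible point with $\mathcal I_G=I$ and $\mathcal I_H=K$ belongs to $M$, because $I$ is one of its branches. Hence it satisfies joint MPEC-LICQ. There are finitely many pairs $I,K$.

*Step 2. Fix $b$. For almost every $(c,c_0)$ the following holds. Suppose that $y^1,\dots,y^k$, $k\ge2$, are distinct regular feasible points at some $x$, with equal objective values. Then there is $(d,e^1,\dots,e^k)$ such that every function active at $(x,y^j)$ has zero derivative along $(d,e^j)$, and*

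$$Df_\theta(x,y^1)(d,e^1)<Df_\theta(x,y^j)(d,e^j),\qquad j\ge2.\tag{4.2}$$

Fix $k$, the active index sets, and $a\in\mathbb Q^m$. Work in the open set $O$ of tuples $z=(x,y^1,\dots,y^k)$ for which

$$\Delta_j(z):=\|y^j-a\|^2-\|y^1-a\|^2>0,\qquad j\ge2.$$

These countably many choices cover all configurations, since $a$ can be taken close to $y^1$. Let $A(z)$ list the chosen active functions at all $k$ points.

Restrict $(c,c_0)$ to a line $(\bar c,\bar c_0)+s(-2a,1)$, $s\in\mathbb R$. On this line

$$f_\theta(x,y^j)-f_\theta(x,y^1)=\Delta_j(z)\big(s-\chi_j(z)\big),$$

where $\chi_j$ is $C^n$ on $O$ and does not depend on $s$.

Suppose that the assertion fails at $(z,s)$. Then $\chi_j(z)=s$ for all $j\ge2$, and no vector in $T=\ker DA(z)$ has negative inner product with every $\nabla\chi_j(z)$. By Gordan's alternative, zero is in the convex hull of the projections of these gradients onto $T$. By Carathéodory's theorem, this remains true for an index set $S$ whose projections are affinely independent.

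Choose $j_0\in S$, and components $A'$ of $A$ whose gradients at $z$ form a basis of $T^\perp$. The functions

$$A',\qquad\chi_j-\chi_{j_0}\quad(j\in S\setminus\{j_0\})$$

vanish at $z$ and have independent gradients there. The points of $O$ with these two properties form a $C^n$ manifold $M'$. Regularity of the $y^j$ gives $\operatorname{rank}DA(z)\ge km$, so $\dim M'\le n$.

On the tangent space of $M'$ at $z$, the differentials of the $\chi_j$, $j\in S$, coincide and have a vanishing convex combination. Thus $s$ is a critical value of $\chi_{j_0}|_{M'}$. There are finitely many choices of $(A',S,j_0)$, and the associated manifolds do not depend on $s$. By Sard's theorem, the bad values of $s$ form a null set.

The bad set of $(c,c_0)$ is a projection of a Borel set, hence Lebesgue measurable. It meets every line with direction $(-2a,1)$ in a null set, so it is null.

*Step 3.* Suppose that the conclusions of Steps 1 and 2 hold. Let $y^1,\dots,y^k$ be distinct regular feasible points with equal objective values, and let $J$ be a branch of a degenerate $y^1$. By comment 3 after Definition 3.2, there is $d'$ with $\nabla_x\sigma_{J,i}^Td'=1$ for $i\in\mathcal I_0$. If $k=1$, this solves (3.1).

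If $k\ge2$, take the direction from Step 2. Then $e^j=D_xy^j_{J'}d$ for every branch $J'$ of $y^j$, and $\nabla_x\sigma_{J,i}^Td=0$ for $i\in\mathcal I_0$. Hence (4.2) gives the second group of inequalities in (3.1), with $y^2,\dots,y^k$ as the other solutions. For small $\varepsilon>0$, the vector $d+\varepsilon d'$ satisfies both groups.

*Step 4.* Call $(\theta,\xi)$ exceptional if (3.1) is unsolvable for some $x$, some configuration $y^1,\dots,y^k$ as in Step 3, and some $J$. The gradients in (3.1) are rational expressions in first derivatives of the data. The exceptional set is therefore a countable union of projections of Borel sets. It is analytic, and so measurable for the completion of Lebesgue measure times $P$.

By Steps 1–3, its section at every $\xi$ is null. Fubini's theorem proves (i). The same argument using only Step 1 proves (ii). ∎

## 5. Stability analysis of stationary points.

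As in [12], define the sets of weak stationary points

$$X_{\rm sta}=\{x\in X:0\in\mathbb E[\partial_xv(x,\xi)]+\mathcal N_X(x)\},$$

$$\hat X_{\rm sta}(t)=\{x\in X:0\in\mathbb E[\partial_x\hat v(x,\xi,t)]+\mathcal N_X(x)\}.$$

For a probability measure $Q$ on $\Xi$, let

$$\hat S(t,Q)=\{x\in X:0\in\mathbb E_Q[\hat\Phi(x,\xi,t)]+\mathcal N_X(x)\}.$$

When (2.3) holds, $\hat X_{\rm sta}(t)\subset\hat S(t,P)$. Let $P_N$ be the empirical measure of $N$ independent samples from $P$. Then $\hat S(t,P_N)$ contains the first stage part of every KKT point of the sampled regularized NLP whose second stage parts are optimal for their scenarios.

**Theorem 5.1.** *Let Assumption 3.1 hold at every point of $X\times\Xi$. Suppose that, for each $x\in X$, the problem $\mathrm{MPCC}(x,\xi)$ is transversal for $P$-almost every $\xi$.*

(i) *Suppose that there are $\bar t>0$ and an integrable $\kappa$ such that, on $X\times\Xi\times(0,\bar t]$, the function $\hat v(\cdot,\xi,t)$ is Lipschitz near $x$ and $\partial_x\hat v(x,\xi,t)$ is bounded by $\kappa(\xi)$. Then*

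$$\lim_{t\downarrow0}\mathbb D(\hat X_{\rm sta}(t),X_{\rm sta})=0.$$

*If $\Xi$ is compact, the extra hypothesis of (i) holds automatically, and so do the following statements.*

(ii) *If $t_\nu\downarrow0$ and $Q_\nu\to P$ weakly on $\Xi$, then $\mathbb D(\hat S(t_\nu,Q_\nu),X_{\rm sta})\to0$.*

(iii) *For each $\varepsilon>0$ there are $t_\varepsilon,C_\varepsilon,\beta_\varepsilon>0$ such that, for every $N$, with probability at least $1-C_\varepsilon e^{-\beta_\varepsilon N}$,*

$$\mathbb D(\hat S(t,P_N),X_{\rm sta})\le\varepsilon\qquad\text{for all }t\in(0,t_\varepsilon].$$

(iv) *If transversality holds at every point of $X\times\Xi$, there are $r_0,C>0$ such that, for every $Q$, all $0<\sqrt t\le r\le r_0$, and all $x\in\hat S(t,Q)$,*

$$d\big(0,\mathbb E_Q[\partial_x^rv(x,\xi)]+\mathcal N_X(x)\big)\le C\big(\omega(\sqrt t)+t/r^2\big).$$

*Proof.* Part (i). Let $t_k\downarrow0$, $x_k\in\hat X_{\rm sta}(t_k)$, and $x_k\to\bar x$. Choose integrable selections $\zeta_k(\xi)\in\partial_x\hat v(x_k,\xi,t_k)$ with $-\mathbb E\zeta_k\in\mathcal N_X(x_k)$. They are dominated by $\kappa$, so a subsequence converges weakly in $L^1$ to some $\zeta$. By Mazur's lemma, suitable convex combinations of its tails converge to $\zeta$ almost everywhere.

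Relation (3.6) and convexity give $\zeta(\xi)\in\partial_xv(\bar x,\xi)$ almost everywhere. Also $-\mathbb E\zeta\in\mathcal N_X(\bar x)$, because the normal cone has a closed graph. Thus $\bar x\in X_{\rm sta}$, and compactness of $X$ proves (i).

From now on let $\Xi$ be compact. A finite covering of $X\times\Xi$ makes the Lipschitz and boundedness assertions of Theorem 3.5 uniform, which gives the extra hypothesis of (i).

By inf-compactness, $v$ is lower semicontinuous near $X\times\Xi$. The support functions of $\partial_xv(x,\xi)$ and $\partial_x^rv(x,\xi)$ are countable infima of countable suprema of its difference quotients, so these mappings are measurable in $\xi$. Their expectations are compact and convex, and expectation commutes with taking support functions [2].

Parts (ii) and (iii). We use a support function and covering argument; compare [10]. Let $\bar x\in X\setminus X_{\rm sta}$. Separate zero from $\mathbb E[\partial_xv(\bar x,\xi)]+\mathcal N_X(\bar x)$. The separating direction is tangent to $X$ at $\bar x$, and feasible directions are dense in the tangent cone. Hence some $z\in X$ satisfies

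$$\mathbb E\Big[\max_{\zeta\in\partial_xv(\bar x,\xi)}\zeta^T(z-\bar x)\Big]<0.\tag{5.1}$$

For large $k$, let $u_k$ be the upper semicontinuous hull of

$$\xi\mapsto\sup\{\zeta^T(z-x):\zeta\in\hat\Phi(x,\xi,t),\ x\in X,\ \|x-\bar x\|<1/k,\ 0<t<1/k\}.$$

These functions are uniformly bounded and decrease with $k$. By the joint limit (3.6), their limit is almost everywhere at most the integrand in (5.1). Fix $k$ with $\mathbb E_Pu_k<0$.

Suppose that $x\in\hat S(t,Q)$, $\|x-\bar x\|<1/k$, and $t<1/k$. A selection $\zeta$ with $-\mathbb E_Q\zeta\in\mathcal N_X(x)$ gives

$$\mathbb E_Qu_k\ge(\mathbb E_Q\zeta)^T(z-x)\ge0.$$

Cover the compact set $\{x\in X:d(x,X_{\rm sta})\ge\varepsilon\}$ by finitely many such balls. We obtain $t_\varepsilon>0$ and bounded upper semicontinuous functions $u^1,\dots,u^L$ with $\mathbb E_Pu^j<0$, such that

$$\mathbb E_Qu^j<0\ \text{ for all }j\quad\Longrightarrow\quad\mathbb D(\hat S(t,Q),X_{\rm sta})\le\varepsilon\ \text{ for all }t\in(0,t_\varepsilon].$$

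The portmanteau theorem gives $\limsup_\nu\mathbb E_{Q_\nu}u^j<0$, which proves (ii). Hoeffding's inequality gives

$$\operatorname{Prob}(\mathbb E_{P_N}u^j\ge0)\le\exp\Big(-\frac{N(\mathbb E_Pu^j)^2}{2\|u^j\|_\infty^2}\Big),$$

and summing over $j$ proves (iii).

Part (iv). A finite covering makes (3.7) uniform on $X\times\Xi$. Take a selection witnessing $x\in\hat S(t,Q)$ and project it pointwise onto $\partial_x^rv(x,\xi)$. The projection is measurable, and integration gives the estimate. ∎

**Corollary 5.2.** *Let the problem be square, let $\Xi$ be compact, and let the data be $C^n$ in $(x,y)$.*

(i) *Conclusions (i)–(iii) of Theorem 5.1 hold for almost every $\theta$ for which the perturbed problem satisfies, throughout $X\times\Xi$, Assumption 3.1(a) and NNAMCQ at all optimal solutions.*

(ii) *Suppose that $g,h$ are absent, $G=y$, and $H$ is strongly monotone in $y$, uniformly in $(x,\xi)$. Then these conclusions hold for almost every shift $b$, with $f$ unchanged. Moreover, $\hat\Phi$ may be formed from all KKT pairs, so the exponential estimate covers every KKT point of the sampled regularized NLP.*

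*Proof.* Part (i) combines Proposition 2.3 with Theorems 4.1(i) and 5.1.

Part (ii). For every $b$ the complementarity problem has a unique solution. It is regular, since the branch determinants are principal minors of the positive definite matrix $D_yH$. If $c_1$ is the monotonicity constant, every point of $\hat{\mathcal F}(x,\xi,t)$ satisfies

$$c_1\|y\|^2\le mt+\|y\|\,\|H(x,0,\xi)+b\|.$$

Thus Assumption 3.1 and the hypotheses of Remark 3.6 hold. Apply Theorem 4.1(ii) and the proof of Theorem 5.1, which uses only the properties of $\hat\Phi$ stated in Theorem 3.5. ∎

## 6. Sharpness and counterexamples.

The data in this section do not depend on $\xi$, which we omit, and $t>0$ is small. The first two examples show that both terms in (3.7) are needed when $\omega(s)=s$.

*Example 6.1 (the term $t/r^2$).* Let $G=y$, $H=y-x$, and $f=x-2y$, with scalar variables. The unique feasible point is regular and satisfies joint MPEC-LICQ. We have

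$$v(x)=-|x|,\qquad\hat v(x,t)=-\sqrt{x^2+4t}.$$

At $x=2r$, the set $\partial^rv(x)$ is $\{-1\}$. For $t\le r^2$, its distance from $\hat v'(x,t)$ is

$$1-(1+t/r^2)^{-1/2}\ge t/(4r^2).$$

Now add $x-x^2/2$ to $f$ and take $X=[-1,1]$. Then $X_{\rm sta}=\{-1,0,1\}$. At $x=at^{1/3}$, $a>0$, the regularized derivative is $t^{1/3}(2/a^2-a+o(1))$. Hence there is a regularized stationary point at distance $(1+o(1))(2t)^{1/3}$ from $X_{\rm sta}$.

*Example 6.2 (the term $\sqrt t$).* Let $G=y(1-y)$, $H=1$, and $f=x^2y+(1-2y)G(y)$. MPEC-LICQ holds at both feasible points, and $v\equiv0$. The regularized feasible set is $[0,a]\cup[1-a,1]$, where $a$ is the small root of $a(1-a)=t$. The objective increases on each interval, so

$$\hat v(x,t)=\min\{0,\ (1-a)x^2-(1-2a)t\}.$$

At $x=\sqrt t/2$ its derivative is $(1-a)\sqrt t$, whereas $\partial^rv=\{0\}$ for every $r$.

The next example answers the question on limiting subdifferentials raised in [12, section 4.2].

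*Example 6.3.* Let $G=y(1-y^2)$, $H=1$, and $f=xy+(2y^2-1)G(y)$. Inf-compactness holds, and MPEC-LICQ holds at the three feasible points $-1,0,1$. The regularized feasible set consists of three short intervals with right endpoints $-1,a,1$, where $a$ is the small positive root of $G(a)=t$. For $|x|\le1/2$ the objective decreases on each interval. Thus

$$v(x)=-|x|,\qquad\hat v(x,t)=\min\{-|x|,\ ax-(1-2a^2)t\}.$$

The limiting subdifferential of $\hat v(\cdot,t)$ at $0$ is $\{a\}$, and $a\to0$. That of $v$ is $\{-1,1\}$. So (1.3) fails for limiting subdifferentials under the hypotheses of [12, Theorem 4.6(ii)].

Neither group of inequalities in (3.1) can be removed.

*Example 6.4.* Let $G_i=y_i$ and $H_i=y_i-x$ for $i=1,2$, and let $f=y_1-y_2+x/4$. The feasible point is unique and regular. Here

$$v(x)=\frac x4,\qquad\hat v(x,t)=\frac x4+\frac{|x|-\sqrt{x^2+4t}}2.$$

For every $t$, the origin is a strict local minimizer of $\hat v(\cdot,t)$, and $\partial\hat v(0,t)=[-1/4,3/4]$. For $X=[-1,1]$, however, $X_{\rm sta}=\{-1\}$.

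For the second group, take the pairs $0\le y_1\perp y_1-x\ge0$ and $0\le y_2(1-y_2)\perp1$, with

$$f=(2y_1-x)y_2+(1-2y_2)y_2(1-y_2).$$

Both optimal solutions at $x=0$ are regular and satisfy joint MPEC-LICQ. As in Example 6.2, $v\equiv0$ and $\hat v(x,t)=\min\{0,(1-a)|x|-(1-2a)t\}$. Again (1.3) fails.

Finally, generic consistency under NNAMCQ does not extend to nonsquare problems.

*Example 6.5.* Let $n=p=3$, $m=4$, and $l=0$. Put $s_i=x_i+y_4$ and

$$g=y_4^2-1,\qquad G_i=y_i,\qquad H_i=y_i-s_i,$$

$$f=(2y_1-s_1)+(2y_2-s_2)-\tfrac12(2y_3-s_3).$$

We show that (1.3) fails at $x^*=b$ for *every* sufficiently small perturbation (4.1). The shift $b$ only translates $x$ and adds a constant to the objective, so we take $b=0$. Put $\varepsilon=\|(c,c_0)\|$.

Eliminating $y_i=\max(s_i,0)$, $i\le3$, leaves the objective $|s_1|+|s_2|-\frac12|s_3|$ plus an $O(\varepsilon)$-Lipschitz function of $(x,y_4)$. At $x=0$ the unique optimal solution is $y=0$. It satisfies joint MPEC-LICQ. It also satisfies NNAMCQ, because (2.1) gives $\gamma_i+\delta_i=0$.

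Let $\zeta=\nabla v(x)$ at a point of differentiability near $0$. Keeping an optimal $y_4$ fixed and moving $x_1$ or $x_2$ gives $|\zeta_1|,|\zeta_2|\le1+O(\varepsilon)$. Moving $x_3$ so that $|s_3|$ increases gives $|\zeta_3|\ge\frac12-O(\varepsilon)$. Moving $x$ along $\pm(1,1,1)$ and compensating with $y_4$ gives $|\zeta_1+\zeta_2+\zeta_3|=O(\varepsilon)$. Hence

$$|\zeta_1-\zeta_2|=2\max(|\zeta_1|,|\zeta_2|)-|\zeta_1+\zeta_2|\le\tfrac32+O(\varepsilon).$$

This bound extends to all of $\partial v(0)$.

In the regularized problem, monotonicity of the objective gives $y_i=\max(s_i,0)$ for $i=1,2$, and $y_3=\frac12(s_3+\sqrt{s_3^2+4t})$. At $x=(\rho,-\rho,0)$, $\rho\ge0$, the reduced objective is

$$2\max(\rho,|y_4|)-\tfrac12\sqrt{y_4^2+4t}$$

plus an $O(\varepsilon)$-Lipschitz function. Its minimizers satisfy $|y_4|\le\rho$, so

$$\hat v(x,t)-\hat v(0,t)\ge(2-O(\varepsilon))\rho-\frac{\rho^2}{8\sqrt t}.$$

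Letting $\rho\downarrow0$, we find for every small $t$ a vector $\zeta\in\partial\hat v(0,t)$ with $\zeta_1-\zeta_2\ge2-O(\varepsilon)$. Its distance from $\partial v(0)$ stays bounded away from zero.
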